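# A Faster Approximation Scheme for Best Interval Approximation on Signed Graphs of Any Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Interval Approximation (BIA) asks for one interval per vertex of a signed graph so that as many edges as possible are satisfied, positive edges by overlap and negative edges by disjointness. Blohm, Chen, Gionis and Neumann gave a randomised $(1-\varepsilon)$-approximation for complete graphs in time $2^{O(\varepsilon^{-7}\log(1/\varepsilon))}n$. We give a randomised scheme for every signed graph with $n$ vertices and $m$ edges. Given the degrees and constant-time access to the signs, it takes time $2^{O(\rho/\varepsilon^2)}+O(n\rho/\varepsilon^2)$, where $\rho=\lceil n^2/m\rceil$. This is $2^{O(1/\varepsilon^2)}+O(n/\varepsilon^2)$ on complete graphs, and it is polynomial for fixed $\varepsilon$ whenever $m=\Omega(n^2/\log n)$. The second term is optimal on complete graphs for small $\varepsilon$ and $n\ge\varepsilon^{-3}$. Lowering the exponent to $(\rho/\varepsilon^2)^{1-\gamma}$ for a fixed $\gamma>0$ would solve 3-SAT with $M$ clauses in randomised time $2^{O(M^{1-\gamma/2})}$. Finally, assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves a constant ratio above $1/2$, even when $m\ge n^{2-\gamma}$.

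**Keywords:** Best Interval Approximation · Signed graphs · Approximation schemes · Sublinear algorithms · Hardness of approximation

## 1 Introduction

Users of a social network support some of their peers and oppose others. A signed graph records these relations, and one would like to recover from it the opinions that caused them.

Correlation Clustering [3] explains the signs by dividing the users into camps. It therefore treats agreement as transitive, although a moderate user may get along with two users who oppose each other. Blohm, Chen, Gionis and Neumann [5] allow for this by giving each user a range of acceptable opinions.

*Problem 1 (Best Interval Approximation [5]).* For a signed graph $G=(V,E^+\cup E^-)$, choose real intervals $\mathcal I=(I_v)_{v\in V}$ maximising

$$\mathsf{agree}(G,\mathcal I)=|\{uv\in E^+: I_u\cap I_v\ne\emptyset\}|+|\{uv\in E^-: I_u\cap I_v=\emptyset\}|.$$

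The same authors later obtained a polynomial-time approximation scheme (PTAS) for complete signed graphs, and asked what can be achieved without completeness [6]. We strengthen their theorem and address this question. Write $n=|V|$, $m=|E^+|+|E^-|$ and $\rho=\lceil n^2/m\rceil$.

- We give a randomised $(1-\varepsilon)$-approximation for all signed graphs. With access to degrees and signs, it takes time $2^{O(\rho/\varepsilon^2)}+O(n\rho/\varepsilon^2)$. On complete graphs, the exponent falls from $\varepsilon^{-7}\log(1/\varepsilon)$ to $\varepsilon^{-2}$, and the exponential term no longer multiplies $n$.
- We show that a polynomial saving in this exponent would give a polynomial saving in the exponent of randomised 3-SAT algorithms. For complete graphs, small $\varepsilon$ and $n\ge\varepsilon^{-3}$, the term $n/\varepsilon^2$ is unconditionally optimal.
- Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we show that $1/2$ is the best constant ratio achievable in polynomial time on general graphs.

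Section 2 reviews earlier work. Section 3.1 presents the scheme, and Sections 3.2 and 3.3 present the lower bounds. Complete proofs are in the appendices.

## 2 Background

This section fixes the notation and describes the results against which ours should be compared.

### 2.1 Preliminaries

Graphs are simple and have at least one edge. The degree $\deg(v)$ counts edges of both signs. Set $A_{uv}=1$ for negative edges, $A_{uv}=-1$ for positive edges, and $A_{uv}=0$ otherwise. With $\mathsf{dis}(I,J)=\mathbb 1(I\cap J=\emptyset)$, we have

$$\mathsf{agree}(G,\mathcal I)=|E^+|+\sum_{\{u,v\}}A_{uv}\,\mathsf{dis}(I_u,I_v).\tag{1}$$

Intervals are closed and may be single points. Enlarging them slightly makes all endpoints distinct without changing which pairs intersect.

An algorithm is given the degrees and can read any entry of $A$ in constant time. For complete graphs, this is the usual adjacency-matrix model. Arithmetic operations and uniform random draws have unit cost.

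### 2.2 Best Interval Approximation

Let $\mathsf{OPT}(G)$ be the largest possible agreement. Making all intervals equal, or all disjoint, shows that $\mathsf{OPT}(G)\ge m/2$. We improve the following result.

**Theorem 1 (Blohm et al. [6]).** *Let $\varepsilon,\delta\in(0,1)$. On complete signed graphs, agreement at least $(1-\varepsilon)\mathsf{OPT}(G)$ can be attained with probability at least $1-\delta$ in time $2^{O(\varepsilon^{-7}\log(1/(\varepsilon\delta)))}\cdot n$.*

Its proof rounds all endpoints to $O(1/\varepsilon)$ common values, which affects $O(\varepsilon n^2)$ pairs. It then calls the scheme of [5] for a fixed number of intervals.

### 2.3 Related Work

After this rounding, BIA is a constraint satisfaction problem of arity two over $q=O(\varepsilon^{-2})$ labels. Building on Mathieu and Schudy [17], Yaroslavtsev [20] approximates such problems within $O(\varepsilon n^2)$ in time $2^{O(\varepsilon^{-2}\log q)}+O(nq^4/\varepsilon^2)$. Combining [6] with [20] thus already improves Theorem 1. It also handles incomplete graphs if $\varepsilon$ is replaced by $\varepsilon/\rho$. This combination is the strongest earlier bound we know, and Table 1 includes it.

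Approximation schemes for dense ordering problems go back to Arora, Frieze and Kaplan [2]. For Max-Cut on graphs with $n^{1+\Omega(1)}$ edges, Fotakis, Lampis and Paschos [9] obtain time $2^{O(\rho\log n/\varepsilon^3)}$. Query lower bounds of order $n/\varepsilon^2$ are known for Max-Cut [20] and Correlation Clustering [11].

**Table 1.** Running times for BIA with constant success probability.

| Method | Complete graphs | Exponent on general graphs |
|---|---|---|
| Theorem 1 | $2^{O(\varepsilon^{-7}\log(1/\varepsilon))}n$ | not covered |
| [6] with [20] | $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}+O(n\varepsilon^{-10})$ | $O(\rho^2\varepsilon^{-2}\log(\rho/\varepsilon))$ |
| Theorem 2 | $2^{O(\varepsilon^{-2})}+O(n\varepsilon^{-2})$ | $O(\rho\varepsilon^{-2})$ |

## 3 Improved Theoretical Results

### 3.1 A Faster Scheme on General Graphs

Our main result places no restriction on the degrees or on the number of distinct intervals.

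**Theorem 2.** *Let $G$ be a signed graph, $\rho=\lceil n^2/m\rceil$ and $\varepsilon,\delta\in(0,1)$. In the model of Section 2.1, a randomised algorithm finds, with probability at least $1-\delta$, an assignment $\mathcal I$ with $\mathsf{agree}(G,\mathcal I)\ge(1-\varepsilon)\mathsf{OPT}(G)$ in time*

$$2^{O(\rho/\varepsilon^2)}\log^3(2/\delta)+O(n\rho/\varepsilon^2).$$

*In particular, BIA has a randomised PTAS on graphs with $m=\Omega(n^2/\log n)$.*

*Proof (sketch).* The *profile* of an assignment records what each vertex would gain from each possible interval. We list $2^{O(\rho/\varepsilon^2)}$ short descriptions, one of which approximates the profile of a nearly optimal assignment. This takes three steps.

First, we sample $O(\rho/\varepsilon)$ landmarks. Each vertex rounds its endpoints to those of $O(1/\varepsilon)$ landmarks, chosen mainly within distance two of it. The loss is $O(\varepsilon m)$ rather than $O(\varepsilon n^2)$.

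Second, we avoid enumerating all orders of the landmarks, which would cost a factor $\log\rho$ in the exponent. A much shorter list contains an order that is correct on almost all comparisons that matter.

Third, we write the profile as a telescoping sum over increasingly fine roundings. At level $j$, a sampled vertex costs $O(j+1)$ bits to guess, but the number of samples needed decreases geometrically in $j$. This removes the factor $\log(1/\varepsilon)$.

Repeated best responses then turn each description into a solution, and we select a good one by sampling. Appendix A contains the full proof.

Complete graphs have $\rho\le4$, which gives the middle entry in the last row of Table 1. If $G$ is given as an edge list, the degrees and a lazily initialised table for $A$ can be prepared in $O(n+m)$ additional time.

### 3.2 Lower Bounds on the Running Time

Recent preprints claim subexponential algorithms for 3-SAT; see [16]. We therefore do not assume the Exponential Time Hypothesis. Part (a) below is a reduction whose conclusion is much stronger than time $2^{o(M)}$.

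**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that the following hold for $(1-\varepsilon)$-approximation algorithms for BIA with success probability at least $2/3$.*

*(a) Fix $\gamma\in(0,1)$. Suppose that time $2^{O((\rho/\varepsilon^2)^{1-\gamma})}n^{O(1)}$ is achievable, either on complete graphs for all $\varepsilon$, or on all graphs for one fixed $\varepsilon\le\varepsilon_0$. Then 3-SAT with $M$ clauses has a bounded-error algorithm with running time $2^{O(M^{1-\gamma/2})}$.*

*(b) For $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-3}$, every such algorithm for complete graphs reads $\Omega(n/\varepsilon^2)$ signs in the worst case.*

*Proof (sketch).* For (a), we start from a bounded-degree Max-Cut instance with $N$ edges. We add $O(N)$ vertices, each of which tests a random signed sum of about $D$ edges. A path gadget confines all intervals to two sides. The resulting instance has $\rho=\Theta(N/D)$ and relative gap $\Omega(1/\sqrt D)$. For (b), we hide a bias of order $\varepsilon$ at each of $n/2$ vertices. Appendix B contains the full proof.

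### 3.3 Hardness of Beating One Half

Theorem 2 gives a PTAS down to $n^2/\log n$ edges. For polynomially smaller densities, the trivial ratio is conditionally the best possible.

**Theorem 4.** *Assume the Unique Games Conjecture and fix $\gamma\in(0,1/4)$. It is NP-hard under randomised reductions to distinguish $\mathsf{OPT}(G)\ge(1-\gamma)m$ from $\mathsf{OPT}(G)\le(1/2+\gamma)m$, even when $m\ge n^{2-\gamma}$.*

*Proof (sketch).* We reduce from Maximum Acyclic Subgraph [14], using two copies of each vertex. A good ordering gives a good interval assignment. Conversely, a polarisation argument shows that if all orderings are nearly balanced, then so are all interval assignments. Appendix C contains the full proof.

A proof of the Unique Games Conjecture has recently been announced [18]. We keep it as an explicit hypothesis.

## 4 Conclusion

We extended the approximation scheme for BIA to all signed graphs and reduced its exponent to $O(\rho/\varepsilon^2)$. Theorem 3 does not exclude subpolynomial savings in this exponent. It also remains open whether a deterministic algorithm can match it, and how the best polynomial-time ratio behaves between the densities covered by Theorems 2 and 4.

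## A Omitted proofs from Section 3.1

Let $k=2^h$ be the least power of two with $k\ge C_0/\varepsilon$, where $C_0\ge2$ is an absolute constant chosen at the end. Put $s=\rho k^2$. Constants hidden in bounds stated in terms of $k$ and $s$ do not depend on $C_0$.

*Small instances.* If $n\le s$, we solve BIA exactly by dynamic programming in the style of [15]. Sweep the endpoints from left to right, and record for each vertex whether its interval is unopened, open or closed. By (1), opening $v$ gains the sum of $A_{uv}$ over the closed vertices $u$, and closing $v$ gains nothing. An optimum is thus a longest path in an acyclic graph with $3^n$ states, and is found in time $2^{O(s)}$. From now on, assume $n>s$.

*Normalisation.* The average degree $d=2m/n$ satisfies $d\ge2n/\rho>k$. Define

$$\pi(v)=\frac{\deg(v)+d}{4m},\qquad K(u,v)=\frac{A_{uv}}{4m\,\pi(u)\pi(v)},\qquad P(u,v)=|K(u,v)|\pi(v)=\frac{|A_{uv}|}{\deg(u)+d}.$$

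Then $\pi$ is a probability distribution, which an alias table lets us sample in constant time after $O(n)$ preprocessing. The matrix $K$ is symmetric, and $|K(u,v)|\le4m/d^2\le\rho$.

The matrices $P$, $P^2$ and $R=(P+P^2)/2$ have row sums at most $1$ and entries at most $1/k$. Since $\pi(u)P(u,v)$ is symmetric,

$$\pi(u)P^2(u,w)=\sum_v\pi(v)P(v,u)P(v,w).\tag{2}$$

Hence $\mu(u,w)=\pi(u)R(u,w)$ is a symmetric measure on $V\times V$.

*Profiles.* A *mixed assignment* $x$ gives each vertex $u$ a finitely supported distribution $x_u$ over intervals. Ordinary assignments are a special case. Define the profile $F^x$ and the symmetric bilinear form $Q$ by

$$F^x_v(I)=\sum_u\pi(u)K(v,u)\,\mathbb E_{J\sim x_u}\mathsf{dis}(I,J),\qquad Q(y,x)=\sum_v\pi(v)\,\mathbb E_{I\sim y_v}F^x_v(I).$$

We have $|Q(y,x)|\le1/2$. Write $Q(x)=Q(x,x)$. By (1),

$$\mathsf{agree}(G,\mathcal I)=|E^+|+2m\,Q(\mathcal I).\tag{3}$$

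Let $Q^*$ be the maximum of $Q$ over ordinary assignments. As $A$ has zero diagonal, $Q(x)$ is the expected value of $Q$ when the vertices draw their intervals independently from $x$. In particular, $Q(x)\le Q^*$.

*Sketches.* A *sketch* $\sigma$ is a list of triples $(u,w,J)$, each consisting of a vertex, a real weight and an interval. Its size $|\sigma|$ is the number of triples. Its profile, and the norm in which we compare profiles, are

$$F^\sigma_v(I)=\sum_{(u,w,J)\in\sigma}w\,K(v,u)\,\mathsf{dis}(I,J),\qquad\|F\|=\sum_v\pi(v)\sup_I|F_v(I)|.$$

Linear combinations of sketches are formed by scaling weights and concatenating lists.

### A.1 A sampling inequality

The first lemma shows that sampling is more accurate when the sampled sets rarely meet.

**Lemma 1.** *Let $(u_i,D_i,\xi_i)$, $i\ge1$, be independent copies of a finitely supported random triple, where $u_i\sim\pi$, $D_i\subseteq\mathbb R$ is convex, and $\xi_i\in\{-1,1\}$. Put $Y_i(v,t)=\xi_iK(v,u_i)\mathbb 1(t\in D_i)$ and*

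$$c=\sum_v\pi(v)\,\mathbb E\big[|K(v,u_1)K(v,u_2)|\,\mathbb 1(D_1\cap D_2\ne\emptyset)\big]\le1.$$

*Then, for every $q\ge1$,*

$$\mathbb E\sum_v\pi(v)\sup_t\Big|\frac1q\sum_{i\le q}Y_i(v,t)-\mathbb EY_1(v,t)\Big|=O\Big(\sqrt{\rho/q}\,(c+\rho/q)^{1/8}\Big).$$

*Proof.* Draw $v\sim\pi$ independently. Let $a_i=|K(v,u_i)|$ and $w(t)=(a_i\mathbb 1(t\in D_i))_{i\le q}$. By symmetrisation, the left side is at most $\frac2q\mathbb E\sup_t|\langle\chi,w(t)\rangle|$, where $\chi$ is a vector of independent uniform signs.

Condition on everything except $\chi$. Let $T=\sum_ia_i^2$ and $B=\max_t\|w(t)\|_2^2\le T$. Dudley's inequality [19, Section 8.1] states that

$$\mathbb E_\chi\sup_t|\langle\chi,w(t)\rangle|=O\Big(\int_0^{\sqrt B}\sqrt{\log\mathcal N(\tau)}\,d\tau\Big),$$

where $\mathcal N(\tau)$ is the number of Euclidean balls of radius $\tau$ needed to cover $\{0\}\cup\{w(t):t\in\mathbb R\}$.

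Sweep $t$ from left to right, and start a new ball whenever $w(t)$ leaves the current one. Each coordinate changes at most twice, so the squared distances between consecutive centres sum to at most $2T$. Hence $\mathcal N(\tau)\le2+2T/\tau^2$. For $\tau^2\le T$, the integrand is therefore $O((T/\tau^2)^{1/4})$, and the integral is $O(T^{1/4}B^{1/4})$.

Since $a_i\le\rho$ and $\mathbb Ea_i\le1$, we have $\mathbb ET\le q\rho$ and

$$\mathbb EB^2\le\sum_{i,j}\mathbb E\big[a_i^2a_j^2\,\mathbb 1(D_i\cap D_j\ne\emptyset)\big]\le q\rho^3+q^2\rho^2c.$$

Hölder's inequality gives $\mathbb E[T^{1/4}B^{1/4}]\le(\mathbb ET)^{1/4}(\mathbb EB^2)^{1/8}\le\sqrt{q\rho}\,(c+\rho/q)^{1/8}$. Dividing by $q$ proves the claim. ∎

We apply the lemma through the identity

$$\mathsf{dis}([a,b],[\ell,r])=\mathbb 1(a>r)+\mathbb 1(b<\ell).\tag{4}$$

A *$q$-sample* of a mixed assignment $x$ is a sketch $\tau$ of $q$ independent triples $(u,1/q,J)$ with $u\sim\pi$ and $J\sim x_u$. Applying Lemma 1 to each term of (4), with half-lines as the sets $D_i$, gives

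$$\mathbb E\|F^\tau-F^x\|=O(\sqrt{\rho/q})\qquad\text{for }q\ge\rho.\tag{5}$$

### A.2 Rounding to landmarks

A *batch* $S$ is a sequence of $\rho$ independent pairs $(w,\theta)$, where $w\sim\pi$ and $\theta$ is independent and uniform in $[0,\rho]$. For a vertex $u$, let $S(u)$ be the first $w$ in the batch with $\theta<|K(u,w)|$. If there is none, let $S(u)$ be the first vertex of the batch. Each pair qualifies with probability at most $1/\rho$, so

$$\Pr[S(u)=w]\ge\sum_{i=0}^{\rho-1}\Big(1-\frac i\rho\Big)\frac{P(u,w)}\rho\ge\frac{P(u,w)}2.\tag{6}$$

Draw independent batches $S_1,S_1',\dots,S_k,S_k'$, and call their vertices *landmarks*. For $0\le j\le h$, let

$$L_j(u)=\{S_i(u),\,S_i'(S_i(u)):1\le i\le2^j\}.$$

Fix $u$ and $U\subseteq V$, and write $R(u,U)=\sum_{w\in U}R(u,w)$, and likewise for $P$ and $P^2$. By (6), each index $i$ contributes a vertex of $U$ with probability at least $\max\{P(u,U)/2,\,P^2(u,U)/4\}\ge R(u,U)/4$. Different indices are independent, so

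$$\Pr[L_j(u)\cap U=\emptyset]\le\exp(-2^jR(u,U)/4).\tag{7}$$

Let $X$ consist of a symbol $\bot$ and two symbols $(w,\mathsf l),(w,\mathsf r)$ for each landmark $w$. Let $\Lambda_j(u)\subseteq X$ consist of $\bot$ and the symbols of the vertices in $L_j(u)$. Then $|X|\le5\rho k$ and $|\Lambda_j(u)|\le5\cdot2^j$. The sets $\Lambda_j(u)$ increase with $j$, and each can be computed in time $O(\rho k)$. A *placement* is a map $z:X\to\mathbb R$.

For the analysis, fix an optimal assignment $\mathcal I^*$ whose endpoints $p(u,\mathsf l)<p(u,\mathsf r)$ are all distinct and positive. The *true placement* $z^*$ sends $(w,e)$ to $p(w,e)$ and $\bot$ to $0$. Let $a_j(u,e)$ be the symbol of $\Lambda_j(u)$ with the largest $z^*$-value not exceeding $p(u,e)$.

For any placement $z$, let $\mathcal I_j^z$ assign to $u$ the interval spanned by $z(a_j(u,\mathsf l))$ and $z(a_j(u,\mathsf r))$. Thus $\mathcal I_j^{z^*}$ rounds every endpoint of $\mathcal I^*$ downwards.

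For $j\ge1$, the *left move* of $u$ at level $j$ is the closed segment between its left endpoints in $\mathcal I_{j-1}^z$ and $\mathcal I_j^z$. Its *right move* is defined in the same way. We use two sets of pairs:

- $\mathcal C_j(z)$ contains the pairs $(u,w)$ whose left moves at level $j$ meet, or whose right moves at level $j$ meet.
- $\mathcal D(z)$ contains the pairs whose intervals intersect in exactly one of $\mathcal I_h^z$ and $\mathcal I^*$.

**Lemma 2 (Local rounding).** *We have $\mathbb E\mu(\mathcal C_j(z^*))=O(2^{-j})$ for $1\le j\le h$, and $\mathbb E\mu(\mathcal D(z^*))=O(1/k)$.*

*Proof.* Say that $u$ *passes* $w$ at level $j$ if, for some $e$, an endpoint of $I_w^*$ lies in the segment $[z^*(a_j(u,e)),\,p(u,e)]$.

Fix $u$ and $e$. List the vertices with an endpoint at most $p(u,e)$ as $w_1,w_2,\dots$, in decreasing order of their largest such endpoint. If $w_i$ has an endpoint in the segment, then $L_j(u)$ contains none of $w_1,\dots,w_{i-1}$. Put $\nu_i=R(u,w_i)$ and $\beta=2^j/4$, so that $\beta\nu_i\le1/4$. By (7), the expected $R(u,\cdot)$-mass of the vertices with an endpoint in the segment is at most

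$$\sum_i\nu_i\exp\Big(-\beta\sum_{i'<i}\nu_{i'}\Big)\le\exp(1/4)\int_0^\infty\exp(-\beta t)\,dt=O(2^{-j}).$$

Since $\mu$ is symmetric, the pairs in which either vertex passes the other at level $j$ have expected $\mu$-mass $O(2^{-j})$.

Suppose that the level-$j$ moves of type $e$ of $u$ and $w$ share a point $t$, where $p(w,e)\le p(u,e)$. Then $z^*(a_{j-1}(u,e))\le t\le p(w,e)$, so $u$ passes $w$ at level $j-1$. This proves the first bound.

If neither of $u,w$ passes the other at level $h$, then rounding preserves every strict inequality between an endpoint of $u$ and an endpoint of $w$. Hence $(u,w)\notin\mathcal D(z^*)$, which proves the second bound. ∎

The next lemma replaces $z^*$ by a member of a short list. Its leave-one-out argument is the one behind the sampling lemma of Gärtner and Welzl [12].

**Lemma 3 (Few placements).** *Given the batches, one can compute in time $2^{O(s)}$ a random set $Z$ of $2^{O(s)}$ placements with values in $\{0,\dots,5\rho k\}$. It contains a random member $z$ such that, over all random choices including the batches,*

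$$\mathbb E\mu(\mathcal C_j(z))=O(2^{-j})\quad(1\le j\le h),\qquad\mathbb E\mu(\mathcal D(z))=O(1/k).$$

*Proof.* Condition on the batches. Call $(u,w)$ *faithful* for $z$ if $z(a)<z(b)\iff z^*(a)<z^*(b)$ for all $a,b\in\Lambda_h(u)\cup\Lambda_h(w)$. A faithful pair belongs to $\mathcal C_j(z)$ or $\mathcal D(z)$ exactly when it belongs to the corresponding set for $z^*$. By Lemma 2 and $2^j\le k$, it suffices to make the expected $\mu$-mass of unfaithful pairs $O(1/k)$.

*Tests.* Draw $u\sim\pi$ and two fresh batches $S,S'$. Let $w$ be $S(u)$ or $S'(S(u))$, each with probability $1/2$. By (6), each pair $(u,w)$ has probability at least $\mu(u,w)/4$. Then draw a uniform ordered pair $(a,b)$ of symbols from $\Lambda_h(u)\cup\Lambda_h(w)$; there are at most $100k^2$ choices.

This *test* has two candidate constraints, $z(b)\ge z(a)+1$ and $z(a)\ge z(b)$. Its *true* constraint is the first if $z^*(a)<z^*(b)$, and the second otherwise.

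*Least solutions.* View a constraint $z(b)\ge z(a)+c$ as an arc from $a$ to $b$ of length $c$. A satisfiable set of constraints has a pointwise least nonnegative solution, computable in polynomial time. Its value at $a$ is the largest length of a path ending at $a$, which is an integer between $0$ and $|X|$.

Any set of true constraints is satisfied by the ranks under $z^*$. Its digraph is acyclic apart from loops of length zero. For each symbol with positive value, keep one tight incoming arc that is not a loop. By induction along the order of $z^*$, these at most $|X|$ constraints have the same least solution as the whole set. We call them a *basis*.

*The list.* Draw $g=k^3|X|$ independent tests. Let $Z$ consist of the least solutions of all satisfiable sets of at most $|X|$ of their $2g$ candidate constraints. The number of such sets is at most $(6k^3)^{|X|}=2^{O(\rho k\log k)}\le2^{O(s)}$. Let $z$ be the least solution of the $g$ true constraints. These have a basis, so $z\in Z$.

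Now draw one more test, and fix a basis of all $g+1$ true constraints. Removing a constraint outside this basis leaves the least solution unchanged. Hence at most $|X|$ of the constraints are violated by the least solution of the others. By exchangeability, $z$ violates the last one with probability at most $|X|/(g+1)\le k^{-3}$.

On the other hand, for every unfaithful pair, some choice of $(a,b)$ gives a true constraint that $z$ violates. The expected $\mu$-mass of unfaithful pairs is therefore at most $4\cdot100k^2\cdot k^{-3}=400/k$. ∎

### A.3 Guessing a profile

A *grid interval* has both endpoints in $\{0,\dots,5\rho k\}$. We now combine the rounding levels, using fewer samples for finer corrections as in multilevel Monte Carlo estimation [13].

**Lemma 4 (Few sketches).** *In time $2^{O(s)}$ one can compute a random family of $2^{O(s)}$ sketches, each of size $O(s)$. There are a random member $\sigma$ and a random assignment $x$ of grid intervals such that*

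$$\mathbb E[Q^*-Q(x)]=O(1/k),\qquad\mathbb E\|F^\sigma-F^x\|=O(1/k).$$

*Proof.* Draw the batches and the set $Z$ of Lemma 3. For each level $0\le j\le h$, draw $q_j=\lceil s2^{-j/8}\rceil$ fresh independent vertices from $\pi$.

A member of the family is specified by a placement $z\in Z$ and, for each draw $u$ at level $j$, two intervals $J,J'$ with endpoints in $z(\Lambda_j(u))$. This draw contributes the triple $(u,1/q_j,J)$ and, if $j\ge1$, also $(u,-1/q_j,J')$. Every sketch has size at most $2\sum_jq_j=O(s)$. The number of sketches is at most

$$|Z|\prod_{j=0}^h(5\cdot2^j)^{4q_j}=2^{O(s)},$$

because $\sum_j(j+1)2^{-j/8}$ converges.

Let $z$ be the placement from Lemma 3, and put $x=\mathcal I_h^z$. Then

$$Q^*-Q(x)\le\sum_{(u,w)\in\mathcal D(z)}\pi(u)P(u,w)\le2\mu(\mathcal D(z)),$$

which gives the first bound.

Let $\sigma$ use this placement, with $J=\mathcal I_j^z(u)$ and, for $j\ge1$, $J'=\mathcal I_{j-1}^z(u)$. Write $F^{(j)}$ for the profile of $\mathcal I_j^z$, so that

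$$F^x=F^{(0)}+\sum_{j=1}^h\big(F^{(j)}-F^{(j-1)}\big).$$

Condition on the batches and the tests. Level $0$ of $\sigma$ is an $s$-sample of $\mathcal I_0^z$. By (5), it estimates $F^{(0)}$ with expected error $O(1/k)$.

Level $j\ge1$ is an unbiased estimate of $F^{(j)}-F^{(j-1)}$. For $J=[\ell,r]$ and $J'=[\ell',r']$, identity (4) gives

$$\mathsf{dis}([a,b],J)-\mathsf{dis}([a,b],J')=\big(\mathbb 1(a>r)-\mathbb 1(a>r')\big)+\big(\mathbb 1(b<\ell)-\mathbb 1(b<\ell')\big).$$

Up to a sign determined by $u$, the first bracket indicates that $a$ lies in a convex subset of the right move of $u$. The second does the same for $b$ and the left move. Lemma 1 applies to each bracket, and (2) shows that $c\le2\mu(\mathcal C_j(z))$ in both cases.

We also have $\rho/q_j\le2^{j/8}/k^2\le2^{-j}$. Remove the conditioning using Lemma 3 and Jensen's inequality. The expected error at level $j$ is then

$$O\big(k^{-1}2^{j/16}\cdot2^{-j/8}\big)=O\big(k^{-1}2^{-j/16}\big).$$

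These errors sum to $O(1/k)$. ∎

### A.4 From a sketch to a solution

The *best response* to a sketch $\sigma$ gives each vertex $v$ a grid interval maximising $F_v^\sigma$, with ties broken by a fixed rule. By (4), $F_v^\sigma([a,b])$ is a function of $a$ plus a function of $b$. Prefix sums and a running maximum therefore find the interval of one vertex in time $O(|\sigma|+s)$.

The next procedure takes Frank–Wolfe steps [10] from an assignment that the algorithm does not know. Its analysis adapts the fictitious solution of Mathieu and Schudy [17]. The decreasing sample sizes follow Yaroslavtsev [20].

**Lemma 5.** *From a sketch $\sigma$ of size $O(s)$, one can compute in time $s^{O(1)}$ random sketches $\sigma_t$, $k\le t<k^2$, of average size $O(s)$ and maximum size $O(s\sqrt k)$. The uniform mixture $y$ of their best responses satisfies*

$$\mathbb EQ(y)\ge Q(x)-O\big(\|F^\sigma-F^x\|+1/k\big)$$

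*for every assignment $x$ of grid intervals.*

*Proof.* Let $y^t$ be the best response to $\sigma_t$, and let $\bar y^t$ be the uniform mixture of $y^k,\dots,y^{t-1}$. Set $\sigma_k=\sigma$. For $t>k$, draw a fresh $\lceil sk/\sqrt t\,\rceil$-sample $\tau_t$ of $\bar y^t$, and set

$$\sigma_t=\frac kt\,\sigma+\frac{t-k}t\,\tau_t.$$

Each sampled triple requires the best response of a single vertex to an earlier sketch, so the total time is $s^{O(1)}$. The size bounds follow from $t\ge k$ and $\sum_{t<k^2}t^{-1/2}\le2k$.

For the analysis, put $\eta=\|F^\sigma-F^x\|$ and

$$x^t=\frac1t\Big(kx+\sum_{i=k}^{t-1}y^i\Big),\qquad e_t=\|F^{\sigma_t}-F^{x^t}\|.$$

Applying (5) conditionally on the earlier steps gives

$$\mathbb Ee_t\le k\eta/t+O(t^{1/4}k^{-3/2}).$$

The mixed assignment $x^t$ uses only grid intervals, and $y^t$ maximises $F^{\sigma_t}$ over those at each vertex. Hence $Q(y^t-x^t,x^t)\ge-2e_t$. Since $x^{t+1}=x^t+(y^t-x^t)/(t+1)$ and $|Q(y^t-x^t)|\le2$, bilinearity yields

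$$Q(x^{t+1})\ge Q(x^t)-\frac{4e_t}t-\frac2{t^2}.$$

We have $x^k=x$. Summing over $k\le t<k^2$, the expected loss is at most

$$O\Big((k\eta+1)\sum_{t\ge k}t^{-2}+k^{-3/2}\sum_{t<k^2}t^{-3/4}\Big)=O(\eta+1/k).$$

Finally, $x^{k^2}=\frac1kx+(1-\frac1k)y$, so $|Q(y)-Q(x^{k^2})|=O(1/k)$. ∎

*Proof (of Theorem 2).* Let $\lambda=\lceil\log_2(4/\delta)\rceil$. The algorithm has three stages.

*Generating candidates.* Apply Lemma 5 to every sketch from Lemma 4. Each resulting mixture is stored through its sketches. The mixture $y$ obtained from the distinguished sketch satisfies $\mathbb E[Q^*-Q(y)]=O(1/k)$. This loss is nonnegative, so by Markov's inequality it is $O(1/k)$ with probability at least $1/2$. After $\lambda$ independent repetitions, we have $2^{O(s)}\lambda$ candidates. One of them has loss $O(1/k)$, except with probability at most $\delta/4$.

*Selecting a candidate.* For a candidate $y$, draw independent vertices $u,v\sim\pi$ and independent intervals $I\sim y_u$, $J\sim y_v$. The variable $K(u,v)\mathsf{dis}(I,J)$ lies in $[-\rho,\rho]$, has mean $Q(y)$, and is generated in time $s^{O(1)}$. Take $O(\rho^2k^2(s+\lambda))$ samples per candidate. By Hoeffding's inequality and a union bound, all estimates are within $1/k$, except with probability at most $\delta/4$. The candidate $y$ with the largest estimate then has $Q(y)\ge Q^*-O(1/k)$. The time so far is $2^{O(s)}\lambda^2+O(n)$.

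*Rounding.* Each vertex independently draws a uniform $t\in\{k,\dots,k^2-1\}$ and takes its best response to the sketch $\sigma_t$ of $y$. The resulting assignment $\mathcal I$ has $\mathbb EQ(\mathcal I)=Q(y)$. By (3), the choice at $v$ affects $Q$ by at most $\deg(v)/(2m)$. The squares of these bounds sum to at most $n/(2m)\le\rho/n$. McDiarmid's inequality gives

$$\Pr[Q(\mathcal I)<Q(y)-1/k]\le\exp(-2n/s).\tag{8}$$

If $n\le s\lambda$, round $\lambda$ times, evaluate each result exactly, and keep the best. This takes time $s^{O(1)}\lambda^3$. Since $n>s$, it fails with probability at most $\exp(-2\lambda)\le\delta/4$.

If $n>s\lambda$, round once, so that (8) is at most $\delta/4$. The work is a sum of $n$ independent terms, each with mean $O(s)$ and maximum $O(s\sqrt k)$. By Hoeffding's inequality, it exceeds a suitable constant times $ns$ with probability at most $\exp(-2n/k)\le\delta/4$. In that event we stop and return an arbitrary assignment.

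The total time is $2^{O(s)}\lambda^3+O(ns)$. With probability at least $1-\delta$, equation (3) gives $\mathsf{agree}(G,\mathcal I)\ge\mathsf{OPT}(G)-O(m/k)$. For large enough $C_0$, the loss is at most $\varepsilon m/2\le\varepsilon\,\mathsf{OPT}(G)$. ∎

## B Omitted proofs from Section 3.2

We first construct weighted instances. For a symmetric matrix $W$ with zero diagonal, let

$$\mathsf{val}(W)=\max_{\mathcal I}\sum_{i<j}W_{ij}\,\mathsf{dis}(I_i,I_j).$$

Weights are then removed by copying vertices and drawing random signs, a standard method for dense hardness results [1,9]. Part (ii) below is the counting argument that [6] uses for random signed graphs.

**Lemma 6.** *(i) Replace each index $i$ by $b_i$ copies, with weight $W_{ij}/(b_ib_j)$ between copies of $i$ and $j$. This preserves $\mathsf{val}$.*

*(ii) Suppose that the entries $A_{uv}$, $u<v$, of a random signed graph are independent. With probability $1-o(1)$, every assignment satisfies*

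$$\Big|\sum_{u<v}(A_{uv}-\mathbb EA_{uv})\,\mathsf{dis}(I_u,I_v)\Big|=O(\sqrt{n^3\log n}).$$

*Proof.* For (i), giving all copies the interval of their original preserves the objective. Conversely, choosing one uniformly random copy of each index preserves it in expectation. For (ii), apply Hoeffding's inequality and a union bound over the at most $(2n)!$ endpoint orders. ∎

If all $|W_{ij}|\le1$, a *$(b,p)$-realisation* of $W$ is a random signed graph with $b$ copies of each index. Two distinct vertices $u,v$, copies of $i$ and $j$, are joined with probability $\max\{|W_{ij}|,p\}$. The sign is chosen so that $\mathbb EA_{uv}=W_{ij}$, and all pairs are independent. By Lemma 6, with probability $1-o(1)$,

$$\mathsf{OPT}(G)=|E^+|+b^2\,\mathsf{val}(W)\pm O(\sqrt{n^3\log n}).\tag{9}$$

*Proof (of Theorem 3(a)).* We use the following consequence of Dinur's PCP theorem [8]; see [9, Section 6]. There are constants $\Delta$ and $0<\beta<\alpha\le1$, and a polynomial-time reduction from 3-CNF formulas with $M$ clauses to graphs $H$ with $N\le M\log^{O(1)}M$ edges and degrees between $1$ and $\Delta$. The maximum cut of $H$ is at least $\alpha N$ if the formula is satisfiable, and at most $\beta N$ otherwise. We may assume that $N$ is large.

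*Random tests.* This step is a random embedding of $\ell_2$ into $\ell_1$. Norm embeddings are also used to transfer hardness in [4].

Let $C_1$ and $D_0$ be large constants, and let $D_0\le D\le N$. For each $j\le C_1N$ and each edge $e$ of $H$, let $\xi_{je}$ independently equal $1$ or $-1$ with probability $D/(2N)$ each, and $0$ otherwise. Orient $H$ arbitrarily, and define a matrix $B$ by

$$(By)_j=\sum_{e=(a,a')}\xi_{je}(y_a-y_{a'}).$$

Its rows sum to zero, and its entries have absolute value at most $\Delta$.

Fix $y\in\{0,1\}^{V(H)}$. Then $(By)_j$ is a sum of independent symmetric variables, with total variance $D\,\mathsf{cut}(y)/N\le D$. The $L_1$ Berry–Esseen theorem [7] bounds the Wasserstein distance between such a sum and the Gaussian of equal variance by a constant times the sum of the third absolute moments divided by the variance. Here this bound is $O(1)$. Thus

$$\mathbb E|(By)_j|=c_0\sqrt{D\,\mathsf{cut}(y)/N}\pm O(1),$$

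where $c_0$ is the mean absolute value of a standard Gaussian.

Also, $\mathbb E\exp(\pm(By)_j/\sqrt D)\le(1+1/N)^N\le3$. Fix a small constant $\zeta>0$. By Bernstein's inequality for subexponential variables [19, Section 2.8], $\|By\|_1$ deviates from its mean by more than $\zeta C_1N\sqrt D$ with probability at most $2\exp(-\Omega(\zeta^2C_1N))$. There are at most $2^{2N}$ vectors $y$. For large enough $C_1$ and $D_0$, with probability at least $0.99$ they all satisfy

$$\|By\|_1=C_1N\sqrt D\,\Big(c_0\sqrt{\mathsf{cut}(y)/N}\pm2\zeta\Big).\tag{10}$$

Choose $\zeta<c_0(\sqrt\alpha-\sqrt\beta)/8$. Then $\max_y\|By\|_1$ separates the two cases by known thresholds that are $\Omega(N\sqrt D)$ apart.

*Forcing two sides.* Create one index for each row and each column of $B$, with weight $B_{ja}$ between row $j$ and column $a$. Let $\omega_i$ be the total absolute weight at index $i$, and let $\omega=\sum_i\omega_i$. Then $\omega_i=O(N)$. By Markov's inequality, $\omega=O(ND)$ with probability at least $0.99$.

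Add anchors $g_1,\dots,g_9$. Give weight $-8\omega$ to consecutive anchors and weight $8\omega$ to the other $28$ anchor pairs. Join each non-anchor $i$ to $g_1,g_3,g_7,g_9$ with weight $-\omega_i$, and to $g_5$ with weight $3\omega_i$. Call the resulting matrix $W_0$.

The pairs that are not anchor pairs have total absolute weight $7.5\omega$. Hence, in an optimum, the anchors represent the induced path $g_1\cdots g_9$. The odd anchors are then pairwise disjoint. They appear in the order $g_1,g_3,\dots,g_9$ or its reverse, because each even anchor meets only its two neighbours.

Call a non-anchor *settled* if it misses $g_5$ and meets either both $g_1,g_3$ or both $g_7,g_9$. A settled index $i$ receives $\omega_i$ from its pairs with the anchors, and any other index receives at most $0$. Settling $i$ loses at most $\omega_i$ on its remaining pairs. So some optimum has all non-anchors settled.

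Two settled indices on the same side both contain the gap between their two anchors, and thus intersect. Two on opposite sides are separated by $g_5$. If $y$ records the sides of the columns, row $j$ receives $(By)_j$ or $-(By)_j$ from them, according to its own side. Every choice of sides is possible, so

$$\mathsf{val}(W_0)=225\,\omega+\max_y\|By\|_1.\tag{11}$$

*Removing the weights.* Split each anchor into $N$ copies by Lemma 6(i). There are now $\Theta(N)$ indices, all weights are $O(1)$, and their absolute values sum to $O(ND)$. Divide by a constant to bring them into $[-1,1]$, and take a $(b,D/N)$-realisation $G$ with $b=N^2$.

We have $n=\Theta(N^3)$. By a Chernoff bound, $m=\Theta(b^2ND)$ with probability $1-o(1)$, and hence $\rho=\Theta(N/D)$. By (9)–(11), $\mathsf{OPT}(G)-|E^+|$ separates the two cases with a gap of $\Omega(b^2N\sqrt D)=\Omega(m/\sqrt D)$. The error in (9) is $o(N^5)$ and is negligible against this gap.

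Consequently, evaluating a $(1-\varepsilon)$-approximate solution decides the formula whenever $\varepsilon\le c_1/\sqrt D$, for a suitable constant $c_1>0$. The success probability is at least $2/3-0.02-o(1)$.

For $D=N$, the graph is complete, and we take $\varepsilon=c_1/\sqrt N$. For $D=D_0$, any fixed $\varepsilon\le c_1/\sqrt{D_0}$ works. In both cases $\rho/\varepsilon^2=O(N)$, so the total time is $2^{O(N^{1-\gamma})}M^{O(1)}\le2^{O(M^{1-\gamma/2})}$. ∎

*Proof (of Theorem 3(b)).* We plant small biases, as in [20,11]. All $o(1)$ terms below are small once $\varepsilon_0$ is small, because $n\ge\varepsilon_0^{-3}$.

Split $V$ into sets $U,U'$ whose sizes differ by at most one. Put $\theta=1000\varepsilon\le1/2$, and draw independent uniform signs $b_v$ for $v\in U'$. Given these, draw the entries $A_{uv}\in\{-1,1\}$ independently, with mean $\theta b_v$ for $u\in U$, $v\in U'$, and mean zero for all other pairs.

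For an assignment, let $f_v$ be the fraction of $u\in U$ with $I_u\cap I_v=\emptyset$, and put $Y=|U'|^{-1}\sum_{v\in U'}b_vf_v$. By Lemma 6(ii) and $\varepsilon\ge n^{-1/3}$, with probability $1-o(1)$ every assignment has agreement

$$|E^+|+\theta|U||U'|\,(Y\pm o(1)).$$

With probability $1-o(1)$, the largest and smallest possible values of $Y$ are $1/2\pm o(1)$ and $-1/2\pm o(1)$. A successful output loses at most $\varepsilon n^2/2$, so on these events it has $Y\ge0.49$. The output therefore satisfies

$$\mathbb EY\ge\tfrac23\cdot0.49-\tfrac13\cdot\tfrac12-o(1)\ge0.1.$$

Suppose that the algorithm reads at most $q$ entries, of which $q_v$ lie between $v$ and $U$. Condition on its random choices and on all biases except $b_v$. By the chain rule, the Kullback–Leibler divergence between its transcripts under $b_v=1$ and $b_v=-1$ is $O(\theta^2)$ times the expectation of $q_v$ under $b_v=1$. Since $f_v\in[0,1]$, the inequalities of Pinsker and Jensen give $\mathbb E[b_vf_v]=O(\theta\sqrt{\mathbb Eq_v})$. Averaging over $v$ gives $\mathbb EY=O(\theta\sqrt{q/n})$. Hence $q=\Omega(n/\varepsilon^2)$. ∎

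## C Omitted proofs from Section 3.3

*Proof (of Theorem 4).* Let $\zeta=\gamma/10$. Consider a loopless digraph on $N$ vertices with nonnegative arc weights $w_{ij}$ summing to $1$. Under the Unique Games Conjecture, it is NP-hard to distinguish the following cases [14]:

- *Yes:* some ordering has forward weight at least $1-\zeta$.
- *No:* every ordering has forward weight at most $1/2+\zeta$.

Put $S_{ij}=w_{ij}-w_{ji}$. Create indices $i'$ and $i''$ for each vertex $i$. Let $W$ have weight $S_{ij}$ between $i'$ and $j''$, and weight zero elsewhere. Its positive weights sum to $\kappa=\frac12\sum_{i,j}|S_{ij}|\le1$, and its negative weights sum to $-\kappa$.

*The yes case.* Let $x_i\in\{1,\dots,N\}$ be the position of $i$ in a good ordering. Assign $[0,x_i]$ to $i'$ and $[x_i,N+1]$ to $i''$. The intervals of $i'$ and $j''$ are disjoint exactly when $x_i<x_j$. The objective is thus the forward weight minus the backward weight, so $\kappa\ge\mathsf{val}(W)\ge1-2\zeta$. Instances with $\kappa<1-2\zeta$ can therefore be rejected at once.

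*The no case.* For $x,y\in\mathbb R^N$, define

$$\Phi(x,y)=\frac12\sum_{i,j}S_{ij}\operatorname{sgn}(y_j-x_i).$$

As $S$ is skew-symmetric, $\Phi(x,y)=\Phi(y,x)$. The value $\Phi(x,x)$ is the expected forward weight minus backward weight when the vertices are sorted by $x$, with ties broken at random. Considering also the reverse ordering gives $|\Phi(x,x)|\le2\zeta$.

Let $z_i$ independently equal $x_i$ or $y_i$, each with probability $1/2$. Since $S_{ii}=0$,

$$4\,\mathbb E\Phi(z,z)=\Phi(x,x)+\Phi(y,y)+2\Phi(x,y).$$

Hence $|\Phi(x,y)|\le6\zeta$ for all $x,y$.

Take any assignment with distinct endpoints. Let $\ell',r'$ and $\ell'',r''$ be the endpoint vectors of the two sets of indices. By (4) and $\sum_{i,j}S_{ij}=0$, its objective is $\Phi(r',\ell'')-\Phi(\ell',r'')$. Therefore $\mathsf{val}(W)\le12\zeta$.

*Removing the weights.* Take a $(b,0)$-realisation with $b=N^C$, for a constant $C\ge4$. Then $n=2Nb$, and the error in (9) is $o(b^2)$. With probability $1-o(1)$, we have $|E^+|=(\kappa\pm o(1))b^2$ and $m=(2\kappa\pm o(1))b^2$, and so

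$$\frac{\mathsf{OPT}(G)}m=\frac12+\frac{\mathsf{val}(W)}{2\kappa}\pm o(1).$$

This is at least $1-\zeta-o(1)$ in the yes case and at most $1/2+7\zeta+o(1)$ in the no case. Finally, $m\ge b^2\ge n^{2-\gamma}$ once $C$ is large enough in terms of $\gamma$. ∎
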